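\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\mathbf g}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cp}{\mathrm{CP}}

\title{The cost of enforcing coverage on every window\\ in online conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online prediction algorithm can be required to keep its empirical coverage close to $1-\alpha$ on every data sequence. Gui, Barber and Ma determined how much training-conditional coverage this sacrifices on i.i.d.\ data, when coverage is counted from the first round. Such a guarantee says little to a user who arrives later. We ask what it costs to enforce coverage on every window of consecutive rounds, with a tolerance that depends on the window's length.

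We first show that foresight is of no use. If the integer error budgets of the windows are monotone under inclusion, a rule that intervenes only when forced changes exactly as few outcomes as the best correction chosen in hindsight, on every sequence. We then determine the minimax cost, up to constants, for all nondecreasing tolerances with growth exponent below one. In addition to the $\sqrt T$ cost of learning, each round costs $\sum_L\eps_L^3P_L$, where $\eps_L$ is the coverage error permitted on a window of length $L$ and $P_L$ is the probability that an oracle exceeds it. This formula recovers the known rate $T^{\max\{1/2,\beta\}}$ and yields a new phase transition. A tolerance of $\sqrt{\lambda\log(t/L)}$ standard deviations preserves the $\sqrt T$ rate exactly when $\lambda>1$, although the oracle itself violates it with overwhelming probability for every $\lambda<2$.
\end{abstract}

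\section{Introduction}

An online algorithm $\calC$ receives a stream of features $X_t\in\mathcal X$ and responses $Y_t\in\calY$. At round $t$ it uses $X_t$ and the earlier observations to announce a set $\calC_t(X_t)\subseteq\calY$, and then it sees $Y_t$. Algorithms are deterministic and measurable throughout. For a target miscoverage level $\alpha\in(0,1)$, write
\[
 e_t^{\calC}=\ind\{Y_t\notin\calC_t(X_t)\},\qquad
 E_t=\sum_{r\le t}(e_r^{\calC}-\alpha),\qquad
 \sigma^2=\alpha(1-\alpha),\qquad \nu=\min\{\alpha,1-\alpha\}.
\]
As in \citet{gbm}, the algorithm must obey a coverage constraint on all data sequences and is evaluated on i.i.d.\ ones. We keep their evaluation and strengthen their constraint.

\subsection{The i.i.d.\ setting: disagreement with an oracle}

An \emph{oracle} for a law $\PP$ of the data stream is an algorithm, allowed to depend on $\PP$, whose miscoverage probability given the past observations is exactly $\alpha$ at every round. Fix a measurable score on $\mathcal X\times\calY$. Let $\mathcal Q$ be the class of i.i.d.\ laws under which the score is nonatomic, and assume that it is nonempty. The risk of $\calC$ is
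\[
 R_T(\calC)=\sup_{\PP\in\mathcal Q}\ \inf_{\text{oracles }\calC^*}\EE_\PP\,\ell_T(\calC,\calC^*),
 \qquad
 \ell_T(\calC,\calC')=\sum_{t\le T}|e_t^{\calC}-e_t^{\calC'}|.
\]
The infimum equals the expected sum of the absolute errors in training-conditional coverage \citep[Lemma~D.1]{gbm}. We use three facts from that paper, its Lemmas~B.1, A.1 and~D.3.
\begin{itemize}
\item[(F1)] Under any law, the errors of an oracle are i.i.d.\ Bernoulli$(\alpha)$.
\item[(F2)] Every algorithm has $R_T(\calC)\ge\nu^2\sqrt T/32$.
\item[(F3)] Split conformal prediction, calibrated on all past scores, has $R_T(\calC^{\cp})\le3\sqrt T$.
\end{itemize}

\subsection{The adversarial setting: coverage on every window}

\citet{gbm} require $|E_t|\le\kappa t^{1-\beta}$ for all $t$ and all data. They prove that the minimax risk is then of order $T^{\max\{1/2,\beta\}}$. Their constraint concerns periods that begin at round one. It allows a run of order $t^{1-\beta}$ consecutive errors near time $t$, and a user who is present only for that run is never covered.

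We constrain every \emph{window} $(s,t]=\{s+1,\dots,t\}$. Fix $\gamma\in[1/2,1)$. A \emph{profile} is a nondecreasing function $g:\{1,2,\dots\}\to[1,\infty)$ such that $g(L)/L^\gamma$ is nonincreasing. We also allow $g\equiv\infty$. A \emph{tolerance} $\bg=(g_t^+,g_t^-)_{t\ge1}$ consists of two sequences of profiles, each nondecreasing in $t$. Let $\calA_\bg$ be the class of algorithms that satisfy
\begin{equation}\label{eq:constraint}
 -g_t^-(t-s)\le E_t-E_s\le g_t^+(t-s)
 \qquad\text{for all }0\le s<t\text{ and every data sequence.}
\end{equation}
Taking $g^-_t\equiv\infty$ constrains undercoverage only.

Define the \emph{price} of a profile, and the total price of a tolerance, by
\begin{equation}\label{eq:price}
 \rho_\alpha(g)=\sum_{L\ge1}\Bigl(\frac{g(L)}L\Bigr)^3\,\PP\{\Bin(L,\alpha)>\alpha L+g(L)\},
 \qquad
 \Pi_T(\bg)=\sum_{t\le T}\bigl[\rho_\alpha(g_t^+)+\rho_{1-\alpha}(g_t^-)\bigr],
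\end{equation}
with $\rho_\alpha(\infty)=0$. Our main result is
\begin{equation}\label{eq:main}
 \inf_{\calC\in\calA_\bg}R_T(\calC)\asymp\sqrt T+\Pi_T(\bg),
\end{equation}
for all $T\ge1$ and all $\bg$, with constants that depend only on $\alpha$ and $\gamma$.

\subsection{Truncation revisited}

The upper bound of \citet{gbm} comes from truncation: follow split conformal prediction, and output $\calY$ or $\varnothing$ only if the next outcome could break the constraint. Their lower bound on the cost of the constraint applies even to a procedure that sees all outcomes in advance. So in their problem a rule that never plans ahead matches, in rate, one with perfect foresight.

It is not clear that this should persist for windows. A round lies in many overlapping windows, and an error removed to protect one of them may leave another with too few errors. The existing analysis also does not transfer. It rests on the fact that changing one input of truncation changes at most two outputs, which fails for windows (Section~\ref{sec:truncation}). One could instead keep $|E_t|\le w$, which bounds every window sum by $2w$. But this costs order $T/w$, and it certifies nothing about windows shorter than $w$.

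\paragraph{Core question.}
\begin{quote}
How tightly can coverage be enforced on all windows at once without losing the $\sqrt T$ rate, what is the cost beyond that point, and does it help to plan ahead?
\end{quote}

\paragraph{Paper organization.}
Section~\ref{sec:main} states the two halves of \eqref{eq:main} and the exact optimality of truncation. Section~\ref{sec:phases} evaluates the price for two families of tolerances. Sections~\ref{sec:related} and~\ref{sec:discussion} discuss earlier work and open questions. The proofs are in the appendices.

\section{Oracle disagreement under window constraints}\label{sec:main}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\gamma$ and may change from line to line. For binary sequences, write $D_T(e,v)=\sum_{t\le T}|e_t-v_t|$.

\subsection{Hardness of matching an oracle}

\begin{theorem}\label{thm:lower}
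For every tolerance $\bg$, every $\calC\in\calA_\bg$ and every $T\ge1$,
\[
 R_T(\calC)\ge c\bigl(\sqrt T+\Pi_T(\bg)\bigr).
\]
\end{theorem}

The cube in \eqref{eq:price} has the following informal explanation. Put $\eps=g(L)/L$, and suppose that the oracle violates the tolerance on a window of length $L$. The violation tends to survive when either endpoint moves by up to $\eps^{-2}$ rounds, so only a fraction $\eps^4$ of the violated windows represent separate incidents. Each incident overshoots the tolerance by about $1/\eps$ errors, and all of these must be removed. The product of the two factors is $\eps^3$. Appendix~\ref{app:lower} makes this count rigorous and shows that the contributions of different lengths add.

\subsection{Truncation is optimal on every sequence}\label{sec:truncation}

An exact statement requires integer constraints. Let $q_t=\lfloor\alpha t\rfloor-\lfloor\alpha(t-1)\rfloor\in\{0,1\}$ be the error \emph{quota} of round $t$. The \emph{path} of a binary sequence $e$ is
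\begin{equation}\label{eq:path}
 x_t=\sum_{r\le t}(e_r-q_r)=\Bigl\lceil\sum_{r\le t}(e_r-\alpha)\Bigr\rceil,\qquad x_0=0.
\end{equation}
A \emph{budget} $G$ assigns to each window two values $G^+(s,t),G^-(s,t)\in\{0,1,\dots,\infty\}$, each nondecreasing under inclusion of windows. No other regularity is assumed. The sequence $e$ is \emph{admissible} through $T$ if
\[
 -G^-(s,t)\le x_t-x_s\le G^+(s,t)\qquad(0\le s<t\le T).
\]
Let $\dist_T(e)$ be the minimum of $D_T(e,v)$ over sequences $v$ that are admissible through $T$. This is the number of changes needed with perfect foresight.

A sequence that is admissible through $t-1$ remains admissible when extended by $q_t$, because its path stays flat and the budgets are monotone. Define the \emph{truncation} $\hat e=\Gamma_G(e)$ recursively. Call round $t$ \emph{forced} if $(\hat e_1,\dots,\hat e_{t-1},1-q_t)$ is not admissible. Set $\hat e_t=q_t$ on forced rounds and $\hat e_t=e_t$ on the others. Whether a round is forced is known before $Y_t$ is revealed. Hence, for any baseline algorithm $\calC^0$, the algorithm
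\[
 (\Gamma_G\circ\calC^0)_t(X_t)=
 \begin{cases}
  \calY,&t\text{ is forced and }q_t=0,\\
  \varnothing,&t\text{ is forced and }q_t=1,\\
  \calC^0_t(X_t),&\text{otherwise}
 \end{cases}
\]
has error sequence $\Gamma_G(e^{\calC^0})$, which is always admissible. The baseline sees all observations.

\begin{theorem}\label{thm:exact}
For every budget $G$, every binary sequence $e$ and every $T\ge1$,
\[
 D_T\bigl(\Gamma_G(e),e\bigr)=\dist_T(e).
\]
\end{theorem}

The proof attaches to each change the shortest window whose budget forced it. Windows attached to changes of opposite directions turn out to be nested or disjoint. This allows them to be combined into a certificate of optimality.

Truncation is optimal without being stable. Take $\alpha=1/2$, let $G^+=1$ on windows of length at most four, and let all other budgets be infinite. On the all-ones input, the odd rounds whose errors are kept are $1,5,9,\dots$. If $e_1$ is changed to zero, they are $3,7,11,\dots$. One change in the input thus alters half of all outputs.

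The monotonicity of the budgets cannot be dropped. If coverage is checked on rolling windows of a single length, foresight can help by an arbitrarily large factor.

\begin{proposition}\label{prop:rolling}
Let $m\ge w\ge1$ be integers, and require between $2m-w$ and $2m+w$ errors in each window of length exactly $4m$. Consider any rule that computes $\hat e_t$ from $e_1,\dots,e_t$ and always meets this requirement. There is a finite input on which the rule makes at least $\lfloor m/w\rfloor-1$ changes, although one change suffices.
\end{proposition}

\subsection{Truncated conformal prediction attains the lower bound}

Given a tolerance $\bg$, use the budget
\begin{equation}\label{eq:budget}
 G^\pm(s,t)=\lfloor g_t^\pm(t-s)\rfloor-1 .
\end{equation}
By \eqref{eq:path}, $x_t-x_s$ differs from the centered error sum of the window by less than one. So admissible sequences satisfy \eqref{eq:constraint}, and $\Gamma_G\circ\calC^0\in\calA_\bg$ for every baseline.

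\begin{theorem}\label{thm:upper}
Let $G$ be given by \eqref{eq:budget}. For every baseline $\calC^0$, every law $\PP$ of the data stream, every oracle $\calC^*$ for $\PP$ and every $T\ge1$,
\begin{equation}\label{eq:transfer}
 \EE_\PP\,\ell_T(\Gamma_G\circ\calC^0,\calC^*)\le2\,\EE_\PP\,\ell_T(\calC^0,\calC^*)+C\,\Pi_T(\bg).
\end{equation}
In particular, $R_T(\Gamma_G\circ\calC^{\cp})\le6\sqrt T+C\,\Pi_T(\bg)$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}, and one algorithm serves all horizons. The law in \eqref{eq:transfer} need not be i.i.d., so a baseline designed for drifting or dependent data can be truncated at the same price.

\section{Comparing to the long-run constraint}\label{sec:phases}

In both corollaries below, $g^-$ may be either equal to $g^+$ or infinite. The rates hold as $T\to\infty$, with constants that may depend on the stated parameters.

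\paragraph{Power tolerances.}
We first give every window of length at least $t^\theta$ the guarantee that \citet{gbm} give to windows beginning at round one.

\begin{corollary}\label{cor:power}
Let $g_t^+(L)=\kappa\max\{L,t^\theta\}^{1-\beta}$, where $\kappa\ge1$ and $\beta,\theta\in(0,1]$. Then
\[
 \inf_{\calC\in\calA_\bg}R_T(\calC)\asymp
 \begin{cases}
  \sqrt T,&\beta<1/2,\\
  T^{1-\theta(1-\beta)},&\beta\ge1/2.
 \end{cases}
\]
\end{corollary}

At $\theta=1$ this is the rate $T^{\max\{1/2,\beta\}}$. For $\theta<1$ the transition is discontinuous: the exponent jumps from $1/2$ to $1-\theta/2$ at $\beta=1/2$.

The two sides of the constraint also interact differently. Under a long-run constraint, the looser side determines the rate, and a bound on undercoverage alone costs only $\sqrt T$ for every $\beta$ \citep[Theorem~A.3]{gbm}. Under \eqref{eq:constraint} the prices of the two sides add, so the more expensive side determines the rate. The reason is that surplus coverage from before a window cannot be spent inside it.

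\paragraph{Logarithmic tolerances.}
The jump at $\beta=1/2$ is resolved by a logarithmic factor.

\begin{corollary}\label{cor:log}
Let $\lambda>0$ and $n_t=(1+\log t)^3$, and let
\[
 g_t^+(L)=1+\sigma\sqrt{\lambda\bar L\,\bigl(1+\log(t/\bar L)\bigr)},
 \qquad \bar L=\min\{t,\max\{L,n_t\}\}.
\]
Then
\[
 \inf_{\calC\in\calA_\bg}R_T(\calC)\asymp
 \begin{cases}
  \sqrt T,&\lambda>1,\\
  \sqrt T\,(\log T)^2,&\lambda=1,\\
  T^{1-\lambda/2}(\log T)^{(3\lambda-1)/2},&\lambda<1.
 \end{cases}
\]
If $\lambda<2$, the errors of an oracle obey this tolerance through round $T$ with probability at most $\exp(-T^{1-\lambda/2-o(1)})$.
\end{corollary}

The value $\lambda=2$ is the constant in L\'evy's modulus of continuity, and it describes the natural size of the oracle's local fluctuations. For $1<\lambda<2$, truncated conformal prediction is better calibrated on short windows, on every data sequence, than the oracle is on typical i.i.d.\ data. It still has the $\sqrt T$ risk of unconstrained conformal prediction.

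\section{Related work}\label{sec:related}

\paragraph{The cost of adversarial coverage.}
Long-run coverage on arbitrary sequences was introduced by \citet{gc21}. The risk $R_T$, the use of truncation, and the split into a learning cost and an enforcement cost are due to \citet{gbm}. \citet{lrc-tradeoff} obtain the same transition for the root mean squared error at each round. They attain it with a barrier method and show that truncation is suboptimal for that criterion. \citet{liu} imposes the running quota $\lfloor\alpha t\rfloor$ and determines its cost in set size. These three papers constrain only windows that begin at round one.

\paragraph{Local coverage.}
\citet{gc24} and \citet{bhatnagar} bound regret on time intervals and derive coverage statements under further assumptions. \citet{bastani} control coverage on overlapping groups of rounds under smoothness conditions on the scores. \citet{lrc-drift} give minimax rates for training-conditional coverage under drift, without a pathwise constraint. To our knowledge, the statistical cost of a pathwise guarantee on all windows has not been studied.

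\paragraph{Optimal clipping.}
Two special cases of Theorem~\ref{thm:exact} have known counterparts. With an upper envelope alone, greedily discarding packets minimizes losses in a traffic regulator \citep{chang}. With a constant two-sided tolerance, the play operator minimizes total variation, and the minimum is the truncated variation \citep{lochowski,ghomrasni}. Theorem~\ref{thm:exact} allows both sides together with arbitrary monotone budgets. Its nesting step is an uncrossing argument, similar in spirit to the cross inequality for generalized polymatroids \citep{frank}.

\paragraph{Scan statistics.}
Whether a Brownian path obeys a given modulus is decided by the integral test of \citet{ces}, and L\'evy's modulus calibrates the multiscale tests of \citet{ds}. The correlation length $\eps^{-2}$ and the double sum in our lower bound follow the method of \citet{pickands}; see \citet{sv} for scans over windows. Those works estimate the probability of a violation, whereas we need the number of changes that removes all violations.

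\section{Discussion}\label{sec:discussion}

Coverage on every window can be enforced optimally without planning, and its cost is given by the series \eqref{eq:price}. The $\sqrt T$ rate survives tolerances that are polylogarithmic on short windows. Some questions remain. Truncation outputs $\calY$ or $\varnothing$ on forced rounds, and our criterion does not measure set size. Under the squared-error criterion of \citet{lrc-tradeoff} or the size criterion of \citet{liu}, gradual corrections are preferable, and we do not know what replaces \eqref{eq:price}. We also have not determined the leading constants in \eqref{eq:main}.

\appendix

\section{Optimality of truncation}\label{app:exact}

Let $\hat e=\Gamma_G(e)$, and let $y$ be its path. Call round $t$ \emph{changed} if $\hat e_t\ne e_t$, and give it the sign $\tau_t=e_t-\hat e_t\in\{\pm1\}$. At a changed round $y_t=y_{t-1}$, and the value $y_t+\tau_t$ would break a budget. Since finite budgets are integers, some $s<t$ satisfies
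\begin{equation}\label{eq:witness}
 \tau_t(y_t-y_s)=G^{\tau_t}(s,t).
\end{equation}
Take the largest such $s$ and put $W_t=(s,t]$.

\begin{lemma}[Nesting]\label{lem:nest}
If $t$ and $t'$ are changed rounds of opposite signs and $t'\in W_t$, then $W_{t'}\subseteq W_t$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:exact}}

Since $\hat e$ is admissible, it suffices to show that $D_T(e,v)\ge D_T(e,\hat e)$ for every $v$ admissible through $T$.

\paragraph{Step 1: a cone of valid inequalities.}
Let $\mathcal K\subseteq\mathbb R^T$ consist of the nonnegative combinations of the vectors $\tau_t\ind_{W_t}$, over changed rounds $t\le T$. By \eqref{eq:witness}, $\hat e$ uses the whole budget of $W_t$ in direction $\tau_t$, and $v$ uses no more. Hence
\begin{equation}\label{eq:cone}
 \langle\phi,\hat e-v\rangle\ge0\qquad\text{for every }\phi\in\mathcal K.
\end{equation}

\paragraph{Step 2: a certificate for one window.}
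Any set $F$ of changed rounds can be covered by disjoint windows $W_{t_1},W_{t_2},\dots$ with all $t_i\in F$. Indeed, let $t_1=\max F$, and let $t_{i+1}$ be the last element of $F$ to the left of $W_{t_i}$.

We claim that for each changed $t$ there is $\phi^t\in\mathcal K$ that vanishes outside $W_t$, takes values $\pm1$ on $W_t$, and equals $\tau_r$ at every changed $r\in W_t$. We use induction on $t$. Cover the changed rounds in $W_t$ of sign $-\tau_t$ by disjoint windows $W_{t_i}$ as above. Then $t_i<t$, and $W_{t_i}\subseteq W_t$ by Lemma~\ref{lem:nest}. Set
\[
 \phi^t=\tau_t\ind_{W_t}+\sum_i\bigl(\tau_{t_i}\ind_{W_{t_i}}+\phi^{t_i}\bigr)\in\mathcal K .
\]
On $W_{t_i}$ this equals $\phi^{t_i}$. On the rest of $W_t$ it equals $\tau_t$, which is the sign of every changed round there. This proves the claim.

\paragraph{Step 3: combine the certificates.}
Cover all changed rounds up to $T$ by disjoint windows $W_{t_i}$, and let $\phi=\sum_i\phi^{t_i}$. Then $\|\phi\|_\infty\le1$ and $\langle\phi,e-\hat e\rangle=D_T(e,\hat e)$. By \eqref{eq:cone},
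\[
 D_T(e,v)\ge\langle\phi,e-v\rangle=\langle\phi,e-\hat e\rangle+\langle\phi,\hat e-v\rangle\ge D_T(e,\hat e).\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:nest}}

By symmetry take $\tau_t=1$. Write $W_t=(s,t]$ and $W_{t'}=(s',t']$, so that $s<t'<t$. Admissibility and the maximality of $s$ give
\[
 y_t-y_{t'}<G^+(t',t)\le G^+(s,t)=y_t-y_s,
\]
and so $y_s<y_{t'}$. If $s'<s$, then
\[
 y_{s'}-y_s>y_{s'}-y_{t'}=G^-(s',t')\ge G^-(s',s),
\]
which contradicts admissibility. \qed

\subsection{Proof of Proposition~\ref{prop:rolling}}

Use $K=\lfloor m/w\rfloor$ blocks of $2m$ rounds, and let $\hat n_j$ be the number of ones that the rule outputs in block $j$. The first input block consists of $m$ ones followed by $m$ zeros. Set $\tau=1$ if $\hat n_1\ge m$, and $\tau=-1$ otherwise. Let $v$ be the sequence whose $j$th block has
\[
 n_j=m+\tau(-1)^j\bigl(1+(j-1)w\bigr)\in[0,2m]
\]
ones followed by zeros. Then $n_j+n_{j+1}=2m+\tau(-1)^{j+1}w$. As a window slides from blocks $j,j+1$ to blocks $j+1,j+2$, its count moves monotonically, because the positions of the ones in blocks $j$ and $j+2$ are nested. So $v$ meets the requirement.

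Let the input agree with $v$ after the first block. It then differs from $v$ in one round. Put $\delta_j=\tau(-1)^{j+1}(\hat n_j-n_j)$. We have $\delta_1\ge1$, and the requirement on blocks $j,j+1$ of the output gives $\delta_{j+1}\ge\delta_j$. Thus $\hat n_j\ne n_j$ for all $j$, and the rule makes a change in each of the blocks $2,\dots,K$. \qed

\section{Notation and binomial estimates}\label{app:binomial}

From now on, probabilities refer to an i.i.d.\ Bernoulli$(\alpha)$ sequence $e$ unless a law is specified. For a finite set $I$ of rounds, write $e(I)=\sum_{r\in I}e_r$ and $S(I)=e(I)-\alpha|I|$. Let $S_t=S((0,t])$ and $\pi_L(k)=\PP\{\Bin(L,\alpha)=k\}$. Exchanging zeros and ones turns the lower side of \eqref{eq:constraint} into an upper side at level $1-\alpha$, so we treat the upper side. For a finite profile $g$, put
\[
 \eps_L=\frac{g(L)}L,\qquad u_L=\frac{g(L)}{\sqrt L},\qquad
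 k_L=\lfloor\alpha L+g(L)\rfloor+1,\qquad P_L=\PP\{S_L>g(L)\},
\]
and $\rho=\rho_\alpha(g)=\sum_L\eps_L^3P_L$. The sequence $\eps_L$ is nonincreasing. Also $\rho>0$, because $g(L)=o(L)$.

\paragraph{Standard facts.}
Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
 \eps_L^3P_L\le L^{-3/2}u_L^3\exp(-2u_L^2)\le\tfrac13L^{-3/2},
 \qquad\text{so}\qquad \rho\le1,\quad\sum_{L>n}\eps_L^3P_L\le n^{-1/2}.
\end{equation}
Given $e(I)$, the count $e(J)$ is the sum of a hypergeometric variable and an independent binomial one. Theorem~4 of \citet{hoeffding} bounds the moment generating function of the former by its binomial counterpart. So for nonempty $I,J$, either sign, and $z\ge0$,
\begin{equation}\label{eq:hoeffding}
 \PP\Bigl\{\pm\Bigl(S(J)-\frac{|I\cap J|}{|I|}S(I)\Bigr)\ge z\Bigm|e(I)\Bigr\}\le\exp(-2z^2/|J|).
\end{equation}
Finally, with absolute constants,
\begin{equation}\label{eq:mode}
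 \max_j\PP\{\Bin(n,p)=j\}\asymp\bigl(1+np(1-p)\bigr)^{-1/2},
\end{equation}
and the maximum is attained at $j=np$ when this is an integer.

\paragraph{Small profiles.}
Let $i_0=\lceil4/((1-\gamma)(1-\alpha))\rceil$. By the central limit theorem we can fix $g_0\ge2i_0+2$, depending only on $\alpha$ and $\gamma$, such that
\begin{equation}\label{eq:clt}
 \PP\{S_L>\sqrt{2L}\}\ge c\qquad\text{for all }L\ge g_0^2/2.
\end{equation}
Call $g$ \emph{small} if $g(1)<g_0$. Fix $L_1$ with $g_0L_1^\gamma<(1-\alpha)L_1$. A small profile forbids $L_1$ consecutive errors, and so it has $\rho\ge L_1^{-3}\alpha^{L_1}$.

\begin{lemma}[Overshoot]\label{lem:overshoot}
Suppose $g(L)\ge\sqrt L$. Let $c_0=\sigma^2/16$ and $m_L=\lfloor c_0/\eps_L\rfloor$. Then $m_L\le g(L)$ and
\[
 P_L\le\frac{\pi_L(k_L)}{\eps_L}\le\frac2{c_0}\,\PP\{k_L+m_L\le\Bin(L,\alpha)\le k_L+2m_L\}\le\frac2{c_0}P_L.
\]
\end{lemma}

\begin{lemma}[Staying between the endpoints]\label{lem:ballot}
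For $n\ge1$, $\PP\{S_1,\dots,S_n>0\}\le Cn^{-1/2}$. For $L\ge3$ and integers $j\in[\alpha L,L]$,
\[
 \PP\{0<S_i<S_L\text{ for }0<i<L\mid e((0,L])=j\}\le C\bigl(j/L-\alpha+L^{-1/2}\bigr)^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:overshoot}]
Drop $L$ from the notation. We have $m\le L/g\le g$. If $k>L$, all terms vanish. Otherwise, for $k\le j\le L$,
\[
 1-\frac{\pi(j+1)}{\pi(j)}=\frac{j-\alpha L+1-\alpha}{(1-\alpha)(j+1)}.
\]
This is at least $\eps$, and summing a geometric series gives the first inequality.

If $k\le j<k+2m$, the numerator is at most $g+2m+1\le4g$ and the denominator is at least $\sigma^2L$. The fraction is then at most $4\eps/\sigma^2\le1/(4m)$. In particular no such $j$ equals $L$, and $\pi(j)\ge\pi(k)/2$ for $k\le j\le k+2m$. Summing $m+1\ge c_0/\eps$ of these terms gives the second inequality. The third is immediate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ballot}]
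For $p\ge\alpha$, let $\PP_p$ make the errors i.i.d.\ Bernoulli$(p)$, with $S$ still centered at $\alpha$. The probabilities $f_i=\PP_p\{S_1,\dots,S_i>0\}$ are nonincreasing. By time reversal, $f_i$ is also the probability that $S_i$ exceeds all earlier values. On that event the next step raises the running maximum by $1-\alpha$ with probability $p$. With Doob's $L^2$ inequality, this gives
\[
 \sigma^2nf_n\le p(1-\alpha)\sum_{i=0}^{n-1}f_i\le\EE_p\max_{0\le i\le n}S_i\le n(p-\alpha)+\sqrt n .
\]
Taking $p=\alpha$ proves the first claim.

The conditional law in the second claim does not depend on $p$, so take $p=j/L$ and $n=\lfloor L/3\rfloor$. The event requires positive partial sums for the first $n$ steps, and for the last $n$ steps read backward. Conditioning on these $2n$ steps bounds the conditional probability by
\[
 f_n^2\;\frac{\max_i\PP\{\Bin(L-2n,p)=i\}}{\PP\{\Bin(L,p)=j\}}\le Cf_n^2,
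\]
where we used \eqref{eq:mode}.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

By Theorem~\ref{thm:exact}, we can bound the cost of truncation by that of any correction made in hindsight. We construct one from the following events, which involve the input alone.

A window $(s,t]$ is an \emph{upcrossing} of a path $x$ if $x_s<x_t$ and $x_s<x_r<x_t$ for all $s<r<t$. Round $t$ is an \emph{upper alarm} if some upcrossing $(s,t]$ has $x_t-x_s>G^+(s,t)$. Downcrossings and lower alarms are defined in the same way from $-x$ and $G^-$.

\begin{lemma}[Two changes per alarm]\label{lem:alarms}
For every budget and every binary sequence $e$, $\dist_T(e)$ is at most twice the number of alarms of its path in rounds $1,\dots,T$.
\end{lemma}

\begin{lemma}[Probability of an alarm]\label{lem:alarmprob}
For the budget \eqref{eq:budget} and i.i.d.\ Bernoulli$(\alpha)$ errors, round $t$ is an upper alarm with probability at most $C\rho_\alpha(g_t^+)$, and a lower alarm with probability at most $C\rho_{1-\alpha}(g_t^-)$.
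\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $e^0$ and $e^*$ be the errors of the baseline and the oracle. Theorem~\ref{thm:exact} and two uses of the triangle inequality give
\[
 D_T(\Gamma_G(e^0),e^*)\le\dist_T(e^0)+D_T(e^0,e^*)\le\dist_T(e^*)+2D_T(e^0,e^*).
\]
By (F1) and Lemmas~\ref{lem:alarms} and~\ref{lem:alarmprob},
\begin{equation}\label{eq:dist}
 \EE\dist_T(e^*)\le C\,\Pi_T(\bg).
\end{equation}
This proves \eqref{eq:transfer}, and (F3) gives the last assertion. \qed

\subsection{Proof of Lemma~\ref{lem:alarms}}

\paragraph{Step 1: recognizing alarms.}
We use the following criterion and its mirror image for lower alarms:
\begin{equation}\label{eq:criterion}
 \text{if }x_t-x_s>G^+(s,t)\text{ and }x_r<x_t\text{ for all }s\le r<t,\text{ then }t\text{ is an upper alarm.}
\end{equation}
To see this, move $s$ to the last minimizer of $x$ on $[s,t]$. The result is an upcrossing whose rise is no smaller and whose budget is no larger.

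If any window $(s,t]$ exceeds its upper budget, then \eqref{eq:criterion} applies to the first maximizer of $x$ on $[s,t]$. Hence a path without alarms is admissible. Changing $e_t$ to $q_t$ sets the step of the path at $t$ to zero. It therefore suffices to show that setting at most two steps to zero can remove an alarm without creating a new one.

\paragraph{Step 2: the modification.}
By symmetry, let $a$ be an upper alarm. Then $x_a=x_{a-1}+1$, and removing this step gives $\tilde x=x-\ind_{[a,T]}$. Let $b\in(a,T]$ be the first round at which $\tilde x$ has a downcrossing $(h,b]$ with $h<a$ and $\tilde x_h-\tilde x_b>G^-(h,b)$. If there is no such round, put $b=T+1$. Define
\[
 x'=x-\ind_{[a,b)}.
\]
Thus $x'$ arises from $x$ by removing the up-step at $a$ and, if $b\le T$, the down-step at $b$. Neither round is an alarm of $x'$. If $b\le T$, then $x'=\tilde x$ before $b$ and $x'_b=\tilde x_b+1$, so the downcrossing gives
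\begin{equation}\label{eq:shield}
 x'_b\le x'_r\quad(h\le r<b),\qquad x'_r<x'_h\quad(h<r<b).
\end{equation}

\paragraph{Step 3: no alarm is created.}
Let $t$ be an alarm of $x'$, witnessed by a crossing $(s,t]$. We show that $t$ is an alarm of $x$. This is clear if $t<a$.

Suppose $a<t<b$. For an upper alarm, $x-x'$ is nondecreasing on $[0,t]$, so \eqref{eq:criterion} applies to $x$. For a lower alarm, the minimality of $b$ gives $s\ge a$, so $x-x'$ is constant on $[s,t]$.

Suppose $t>b$. For a lower alarm, $x\ge x'$ with equality at $t$, so the mirror image of \eqref{eq:criterion} applies. For an upper alarm with $s\ge b$, the two paths agree on $[s,t]$.

It remains to consider an upper alarm with $s<b<t$. The upcrossing has $x'_s<x'_b$, so \eqref{eq:shield} forces $s<h$. Hence $x'_h<x'_t$. For $r\in[a,b)$, \eqref{eq:shield} now gives
\[
 x_r=x'_r+1\le x'_h<x'_t=x_t.
\]
The paths agree on the rest of $[s,t]$, including both endpoints, so \eqref{eq:criterion} applies. \qed

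\subsection{Proof of Lemma~\ref{lem:alarmprob}}

We use only three properties of the path \eqref{eq:path}, besides its unit steps. The value $x_r$ is a fixed nondecreasing function of $S_r$. The increment $x_t-x_s$ determines $e((s,t])$. It also differs from $S((s,t])$ by less than one. The same properties hold for $-x$ and $1-e$, so it suffices to treat upper alarms. Let $g=g_t^+$. The claim is trivial if $g$ is infinite or small, so assume that it is neither.

\paragraph{Step 1: the error count is determined.}
Suppose that $t$ is an upper alarm. Let $(s,t]$ be the shortest upcrossing that witnesses it, and let $L=t-s$. Then $x_t-x_s=G^+(s,t)+1$. Otherwise the last visit to level $x_s+1$ before $t$ would start a shorter witness. So $e((s,t])$ equals a nonrandom integer $j_L$, and
\begin{equation}\label{eq:jL}
 g(L)-2<j_L-\alpha L<g(L)+1.
\end{equation}
Moreover $S_s<S_r<S_t$ for all $s<r<t$.

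\paragraph{Step 2: long windows.}
Let $L_*$ be the first length with $g(L_*)<\sqrt{L_*}$, or $\infty$ if there is none. Suppose it is finite; then $L_*>g_0^2$. If $L\ge L_*/2$, then $S_t$ exceeds the preceding $\lceil L_*/2\rceil$ values of $S$. By time reversal and Lemma~\ref{lem:ballot}, this has probability at most $CL_*^{-1/2}$.

Every length $l\in[L_*/2,L_*)$ satisfies $\sqrt l\le g(l)<\sqrt{2l}$. Hence \eqref{eq:clt} gives $\rho\ge cL_*^{-1/2}$, and long windows contribute at most $C\rho$.

\paragraph{Step 3: short windows.}
Let $L<L_*/2$, so that $L^{-1/2}\le\eps_L$. We may assume $j_L\le L$. Then \eqref{eq:jL} gives $g(L)<(1-\alpha)L+2$, and so $L>g_0-2\ge2i_0$. By Lemma~\ref{lem:ballot}, this length contributes at most $C\eps_L^2\pi_L(j_L)$.

We compare it with the length $L'=L+i_0\le2L<L_*$. The growth condition on profiles gives
\[
 g(L')-g(L)\le\gamma i_0\,g(L)/L\le\gamma(1-\alpha)i_0+1.
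\]
Together with \eqref{eq:jL} and the choice of $i_0$, this yields
\[
 0\le k_{L'}-j_L\le\alpha i_0+\gamma(1-\alpha)i_0+4\le i_0.
\]
So some pattern of $i_0$ further outcomes turns the count $j_L$ into $k_{L'}$. By Lemma~\ref{lem:overshoot},
\[
 \pi_L(j_L)\le\nu^{-i_0}\pi_{L'}(k_{L'})\le C\eps_{L'}P_{L'}.
\]
Since $\eps_L\le2\eps_{L'}$, the length $L$ contributes at most $C\eps_{L'}^3P_{L'}$. Summing over $L$ gives at most $C\rho$. \qed

\section{Proof of the lower bound}\label{app:lower}

Let $d_N(g)$ be the expected Hamming distance from $(e_1,\dots,e_N)$ to the set of binary sequences $v$ such that $v(I)\le\alpha|I|+g(|I|)$ for every window $I\subseteq(0,N]$.

\begin{lemma}[Cost of a fixed profile]\label{lem:packing}
For every profile $g$ and every $N\ge1$, we have $N\rho_\alpha(g)\le C\bigl(d_N(g)+\sqrt N\bigr)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: the price is monotone up to a constant.}
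Applying \eqref{eq:dist} with $g_t^+=g$ and $g_t^-\equiv\infty$ gives $d_N(g)\le CN\rho_\alpha(g)$. If $g\le g'$, then $d_N(g')\le d_N(g)$. Letting $N\to\infty$ in Lemma~\ref{lem:packing} yields $\rho_\alpha(g')\le C\rho_\alpha(g)$.

\paragraph{Step 2: sum over dyadic blocks.}
Fix $\PP\in\mathcal Q$ and any oracle $\calC^*$. On the block $(2^{j-1},2^j]$, the errors of $\calC$ obey the fixed profile $g^+_{2^j}$. By Step~1, Lemma~\ref{lem:packing} and (F1),
\begin{align*}
 \sum_{t\le T}\rho_\alpha(g_t^+)
 &\le1+C\sum_{1\le j\le\log_2T}2^j\rho_\alpha(g^+_{2^j})\\
 &\le C\sqrt T+C\sum_{1\le j\le\log_2T}d_{2^{j-1}}(g^+_{2^j})
 \le C\sqrt T+C\,\EE_\PP\,\ell_T(\calC,\calC^*).
\end{align*}
The lower side is symmetric. Taking the infimum over oracles gives $\Pi_T(\bg)\le C\sqrt T+CR_T(\calC)$. Finally, $\sqrt T\le CR_T(\calC)$ by (F2). \qed

\subsection{Proof of Lemma~\ref{lem:packing}}

We select disjoint violated windows at random and add up their overshoots.

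\paragraph{Step 1: reductions.}
The claim is trivial for $g\equiv\infty$. If $g$ is small, then $d_N(g)\ge\alpha^{L_1}\lfloor N/L_1\rfloor$, and the claim follows from $\rho\le1$. Otherwise replace $g$ by the profile $\max\{g(L),\sqrt L\}$. This does not increase $d_N$. It affects only lengths $L>g_0^2$, and by \eqref{eq:tail} and \eqref{eq:clt} it reduces their terms in $\rho$ by at most a constant factor. So assume $u_L\ge1$ for all $L$.

Let $n=\lceil4/\rho^2\rceil\le5/\rho^2$. If $N<2n$, then $N\rho\le\sqrt{10N}$ and we are done. Assume $N\ge2n$, and let $\Lambda=\{L\le n:P_L>0\}$. By \eqref{eq:tail},
\begin{equation}\label{eq:half}
 \sum_{L\in\Lambda}\eps_L^3P_L\ge\rho/2.
\end{equation}

\paragraph{Step 2: few scales have a tight tolerance.}
We show that
\begin{equation}\label{eq:scales}
 H:=\sum_{L\in\Lambda}L^{-1}\exp(-u_L^2/4)\le C.
\end{equation}
Let $L\in\Lambda$ and $p=k_L/L$. A change of measure gives
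\[
 \pi_L(k_L)=\exp\bigl(-L\,\mathrm{KL}(p\|\alpha)\bigr)\,\PP\{\Bin(L,p)=k_L\},
\]
where the Bernoulli divergence satisfies $\mathrm{KL}(p\|\alpha)\le(p-\alpha)^2/\sigma^2\le4\eps_L^2/\sigma^2$. Put $a=16/\sigma^2$. Lemma~\ref{lem:overshoot}, \eqref{eq:mode} and $\eps_L^2\ge1/L$ give
\[
 \eps_L^3P_L\ge c\,\eps_L^2\pi_L(k_L)\ge cL^{-3/2}\exp(-au_L^2/4).
\]
H\"older's inequality with exponents $a$ and $a/(a-1)$ now yields
\[
 H\le(C\rho)^{1/a}\Bigl(\sum_{L\le n}L^{-1+\frac1{2(a-1)}}\Bigr)^{(a-1)/a}\le C(\rho\sqrt n)^{1/a}\le C.
\]

\paragraph{Step 3: a random disjoint family.}
From here on, $I$ and $J$ range over windows in $(0,N]$ with lengths in $\Lambda$. Write $g_I=g(|I|)$, and likewise $\eps_I,u_I,k_I,m_I$. Define
\[
 A_I=\{k_I+m_I\le e(I)\le k_I+2m_I\}.
\]
On $A_I$ we have $g_I<S(I)\le4g_I$, and at least $m_I+1\ge c_0/\eps_I$ outcomes in $I$ must be changed.

Fix $\delta\in(0,1]$, and note that $\eps_I<1$. Mark each $I$ with probability $\delta\eps_I^4$, independently of each other and of $e$. Call $I$ \emph{active} if it is marked and $A_I$ occurs. Keep an active window unless it meets another active window that is at least as long. The kept windows are disjoint, so a union bound gives
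\begin{equation}\label{eq:deletion}
 d_N(g)\ge c_0(\delta M-\delta^2\Sigma),\qquad
 M=\sum_J\eps_J^3\,\PP(A_J),\qquad
 \Sigma=\sum_{\substack{I\cap J\ne\varnothing\\|J|\le|I|}}\eps_I^4\eps_J^3\,\PP(A_I\cap A_J).
\end{equation}
Each length in $\Lambda$ has at least $N/2$ windows, so $M\ge cN\rho$ by Lemma~\ref{lem:overshoot} and \eqref{eq:half}. It remains to prove $\Sigma\le CM$, since a small constant $\delta$ then gives $d_N(g)\ge cN\rho$. Every pair in $\Sigma$ is covered by at least one of the next three steps.

\paragraph{Step 4: pairs with $|I|<64|J|$.}
Here $\eps_I\le\eps_J\le64\eps_I$. Let $B=I\setminus J$, so that $|B|\ge|I\triangle J|/2$. Suppose $B\ne\varnothing$, and let $F=\{S(B)\le\eps_I|B|/2\}$. On $A_I$, the conditional mean of $S(B)$ given $e(I)$ exceeds $\eps_I|B|$. So \eqref{eq:hoeffding} gives $\PP(F\mid A_I)\le\exp(-\eps_I^2|B|/2)$. The complement of $F$ is independent of $A_J$, and by Hoeffding's inequality its probability obeys the same bound. Therefore
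\[
 \PP(A_I\cap A_J)\le\bigl(\PP(A_I)+\PP(A_J)\bigr)\exp(-\eps_I^2|I\triangle J|/4).
\]
This also holds when $B=\varnothing$. For windows that meet, $|I\triangle J|$ is the sum of the distances between corresponding endpoints. With either window fixed, the exponential factor therefore sums over the other window to at most $C\eps^{-4}$, where $\eps$ belongs to the fixed window. These pairs contribute at most $CM$.

\paragraph{Step 5: pairs with $g_I\ge8g_J$.}
On $A_J$, the conditional mean of $S(I)$ given $e(J)$ is at most $4g_J\le g_I/2$. By \eqref{eq:hoeffding}, $\PP(A_I\mid A_J)\le\exp(-u_I^2/2)$. At most $2L$ windows of a given length $L\ge|J|$ meet $J$. For fixed $J$, \eqref{eq:scales} gives
\[
 \sum_I\eps_I^4\,\PP(A_I\mid A_J)\le2\sum_{L\in\Lambda}L^{-1}u_L^4\exp(-u_L^2/2)\le CH\le C.
\]
These pairs contribute at most $CM$.

\paragraph{Step 6: pairs with $|I|\ge64|J|$ and $g_I<8g_J$.}
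On $A_I$, the conditional mean of $S(J)$ given $e(I)$ is at most $4g_I/64\le g_J/2$. By \eqref{eq:hoeffding},
\[
 \PP(A_J\mid A_I)\le\exp\Bigl(-\frac{g_J^2}{2|J|}\Bigr)\le\exp\Bigl(-\frac{g_I^2}{128|J|}\Bigr).
\]
Also $\eps_J\le g_I/|J|$, and at most $2|I|$ windows of a given length $l\le|I|$ meet $I$. For fixed $I$,
\[
 \eps_I\sum_J\eps_J^3\,\PP(A_J\mid A_I)\le2g_I^4\sum_{l\ge1}l^{-3}\exp\Bigl(-\frac{g_I^2}{128\,l}\Bigr)\le C.
\]
In the last sum, each term with $l\le g_I^2$ is at most $Cg_I^{-6}$, and the remaining terms add up to at most $Cg_I^{-4}$. These pairs also contribute at most $CM$. \qed

\section{Proofs of the corollaries}

By \eqref{eq:main}, it suffices to estimate $\rho_t=\rho_\alpha(g_t^+)$ for large $t$. The same estimates hold with $1-\alpha$ in place of $\alpha$. Constants may now depend on the parameters of the tolerance.

\subsection{Proof of Corollary~\ref{cor:power}}

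The functions $g_t^+$ are profiles with $\gamma=\max\{1/2,1-\beta\}$, and they are nondecreasing in $t$. By \eqref{eq:tail}, $\rho_t\le C\sum_LL^{-3/2}\exp(-u_L^2)$.

If $\beta<1/2$, then $u_L^2\ge t^{\theta(1-2\beta)}$ for all $L$, and so $\sum_t\rho_t<\infty$. If $\beta=1$, then $\rho_t$ is a positive constant.

If $1/2\le\beta<1$, let $n=t^{2\theta(1-\beta)}\le t^\theta$. Since $u_L^2\ge n/L$, we have $\rho_t\le Cn^{-1/2}$. For $n/2\le L\le n$ we have $g_t^+(L)=\kappa\sqrt n$, and the central limit theorem gives $\eps_L^3P_L\ge cn^{-3/2}$. Thus $\rho_t\asymp t^{-\theta(1-\beta)}$. Summing over $t$ proves the claim, because $1-\theta(1-\beta)\ge1/2$. \qed

\subsection{Proof of Corollary~\ref{cor:log}}

The map $l\mapsto l(1+\log(t/l))$ is increasing on $(0,t]$. The length $\bar L$ is nondecreasing in $L$ and in $t$, and $\bar L/L$ is nonincreasing in $L$. Hence $\bg$ is a tolerance with $\gamma=1/2$.

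\paragraph{Step 1: the main range of lengths.}
Cram\'er's moderate deviation theorem \citep[Chapter~VIII]{petrov} implies that, for fixed $c,C>0$ and all large $L$,
\[
 \PP\{S_L>z\sigma\sqrt L\}\asymp z^{-1}\exp(-z^2/2)\qquad\text{uniformly for }c\le z\le CL^{1/6}.
\]
This applies to $z_L=g_t^+(L)/(\sigma\sqrt L)$ for $n_t/2\le L\le t$, and gives $\eps_L^3P_L\asymp L^{-3/2}z_L^2\exp(-z_L^2/2)$. For $n_t\le L\le t$ we have $z_L^2=\lambda(1+\log(t/L))+O(1)$. Therefore
\[
 \sum_{n_t\le L\le t}\eps_L^3P_L\asymp t^{-\lambda/2}\sum_{n_t\le L\le t}L^{(\lambda-3)/2}\bigl(1+\log(t/L)\bigr)\asymp
 \begin{cases}
  t^{-1/2},&\lambda>1,\\
  t^{-1/2}(\log t)^2,&\lambda=1,\\
  t^{-\lambda/2}(\log t)^{(3\lambda-1)/2},&\lambda<1.
 \end{cases}
\]

\paragraph{Step 2: the other lengths.}
Lengths above $t$ contribute at most $t^{-1/2}$, by \eqref{eq:tail}. For $L\le n_t$ the profile has a constant value $w=(1+o(1))\sigma\sqrt{\lambda n_t\log t}=o(n_t)$. So $z_L$ increases as $L$ decreases from $n_t$, and the lengths in $[n_t/2,n_t]$ contribute at most a constant times those in $[n_t,2n_t]$. For $L<n_t/2$, Bernstein's inequality gives
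\[
 P_L\le\exp\Bigl(-\frac{w^2}{\sigma^2n_t+w}\Bigr)=t^{-\lambda+o(1)}.
\]
These lengths contribute at most $t^{-\lambda+o(1)}$ in total, which is negligible in all three cases. Thus $\rho_t$ has the order found in Step~1, and summing over $t$ gives the rates.

\paragraph{Step 3: the oracle's violations.}
The period $(T/2,T]$ contains $T^{1-o(1)}$ disjoint windows of length $\lceil n_T\rceil$. By (F1) and the estimate in Step~1, an oracle violates the tolerance on these windows independently, each with probability $T^{-\lambda/2+o(1)}$. It avoids all of these violations with probability at most $\exp(-T^{1-\lambda/2-o(1)})$. \qed

\end{document}
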